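# A Matching Lower Bound for Unary Geometric Programming by Monotone Straight-Line Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Elmore delay model, the sizing of VLSI circuit components leads to unary geometric programs. Chu and Wong solve these by a greedy algorithm whose convergence ratio is bounded by a parameter $\sigma<1$. Each step of that algorithm is a monotone function of earlier results. We show that on large programs, no straight-line algorithm with this property is better in the worst case by more than a constant factor. Let $\varepsilon\le10^{-3}$ be the relative precision required of every variable, and let $K=\lceil\log(1/\varepsilon)/\log(1/\sigma)\rceil$. For every $n\ge(2K)^{CK}$, where $C$ is an absolute constant, we construct programs with $n$ variables and $O(n)$ terms on which every such algorithm reads $\Omega(nK)$ operands. The greedy algorithm reads $O(nK)$. The lower bound allows arbitrary monotone real functions as steps. For $\sigma\le1/2$, the programs are gate sizing problems for a two-level circuit of fan-out $O(K)$ in which only the loads vary. For bounded fan-out, we lose a factor $O(\log 2K)$.

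**Keywords:** VLSI design, unary geometric programming, gate sizing, lower bounds, monotone real circuits, expander graphs

## 1. Introduction

Enlarging a component of a VLSI circuit lowers its resistance and raises the load on the components that drive it. The best size of each component therefore depends on the sizes of its neighbors, and through them on loads far away in the circuit. A sizing algorithm has to propagate these effects, and we ask how much work this takes.

Fishburn and Dunlop [10] expressed transistor sizing as a geometric program. Building on the Lagrangian relaxation of [3], Chu and Wong [5] reduced the usual delay, area and power formulations to the *unary geometric program*

$$\text{Minimize } \sum_i\frac{\alpha_i}{x_i}+\sum_i\beta_ix_i+\sum_{i\ne j}\gamma_{ij}\frac{x_i}{x_j}\qquad\text{subject to } L_i\le x_i\le U_i\quad(1\le i\le n).$$

Put $A_k(\boldsymbol x)=\sum_{i\ne k}\gamma_{ik}x_i$ and $B_k(\boldsymbol x)=\sum_{j\ne k}\gamma_{kj}/x_j$. An iteration of their greedy algorithm performs, for $k=1,\dots,n$, the local adjustment

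$$x_k:=\min\left\{U_k,\max\left\{L_k,\sqrt{\frac{A_k(\boldsymbol x)+\alpha_k}{B_k(\boldsymbol x)+\beta_k}}\right\}\right\}.\tag{1}$$

Extending their analysis of wire sizing [4], they bounded the convergence ratio by

$$\max_k\ \frac12\left(\frac{A_k(\boldsymbol U)}{A_k(\boldsymbol U)+\alpha_k}+\frac{B_k(\boldsymbol L)}{B_k(\boldsymbol L)+\beta_k}\right),$$

which we call the *convergence parameter*. When this parameter and the size bounds are fixed, they obtain a runtime of $O(n\log(1/\varepsilon))$ for circuits [5, theorem 3].

The right side of (1) is nondecreasing in $\alpha_k$ and in every variable. This monotonicity underlies the convergence proof in [5, lemma 3] and the dominance property of Cong and Leung [7]. We consider all straight-line algorithms that share it.

**Definition 1.** A *$\sigma$-family of size $n$* is a set of unary geometric programs in $n$ variables that differ only in $\alpha_1,\dots,\alpha_n$. In each of them, $L_i=1$, $U_i=2$ and $\alpha_i,\beta_i>0$ for all $i$, at most $4n$ of the $\gamma_{ij}$ are non-zero, and the convergence parameter is at most $\sigma$.

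**Definition 2.** A *monotone algorithm* for a family computes a fixed sequence of real *values*. The first $n$ values are the inputs $\alpha_1,\dots,\alpha_n$. Each further value is a nondecreasing function of some earlier values, called its *operands*. The last $n$ of these are the outputs $x_1,\dots,x_n$. A *read* is a pair consisting of a value and one of its operands, and the *cost* is the number of reads. The algorithm has *precision $\varepsilon$* if $|x_i-x_i^*|\le\varepsilon x_i^*$ for all $i$ on every member of the family, where $\boldsymbol x^*$ is the optimal solution.

The functions are arbitrary, and all precomputation on the family is free. The definition covers local adjustments in any fixed order, damped adjustments, exact optimization over blocks of variables, and any monotone way of combining or reusing estimates. It does not cover momentum, Newton steps, or branching on the data.

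We prove that for $\varepsilon\le10^{-3}$ and $n\ge(2K)^{CK}$, where

$$K=\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\sigma)}\right\rceil,$$

the least cost of a monotone algorithm on the hardest $\sigma$-family is $\Theta(nK)$, with absolute constants. So in this range the greedy algorithm is optimal in $n$, $\varepsilon$ and $\sigma$ simultaneously. In particular, the factor $1/(1-\sigma)$ in its cost at fixed precision cannot be avoided. For $\sigma\le1/2$, the hard families come from circuits.

Earlier lower bounds for related iterations concern a particular update rule or a black-box model. Without size bounds, (1) is Osborne's matrix balancing step. See [20] for a lower bound on that iteration, [2] for recent upper bounds, and [6] for second-order methods, which lie outside definition 2. Eppstein [9] treats fixed sequences of shortest path relaxations. Goyal and Grand-Clément [12] and Dereziński, Epperly and Meyer [8] count applications of an entire operator. These bounds do not apply to an algorithm that knows the circuit and may compute intermediate quantities of its own choosing.

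Definition 2 describes the monotone real circuits of Pudlák [21], here with unbounded fan-in. They can be exponentially smaller than general Boolean circuits [22]. Strong lower bounds for them are known for clique-like functions [13,21] and through lifting [11]. Monotone Boolean circuits for Boolean matrices are studied in [1,17]. In our problem the optimum depends smoothly on the inputs and the cost is $O(n)$ for fixed $\sigma$ and $\varepsilon$, so the task is to determine the coefficient of $n$. We know of no earlier lower bound on that coefficient that grows with $K$.

The proof borrows four tools: the tracing of a path from an output to an input (Karchmer and Wigderson [18]), the division of a computation into consecutive groups (Hong and Kung [14]), the folding of graphs (Stallings [23]), and the standard estimate for walks on expanders [15].

Section 2 constructs the programs and relates their solutions to a random walk. Section 3 bounds the cost of approximating this walk. Section 4 applies the bound to unary geometric programs and to VLSI circuits.

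## 2. Reduction to random walks

Section 2.1 records the upper bound to be matched. Section 2.2 builds a family of programs from a regular graph, and section 2.3 estimates their optimal solutions.

### 2.1. Cost of the greedy algorithm

The following lemma is the contraction argument of [5] in logarithmic coordinates. These coordinates remove a factor $1/(1-\sigma)$ from inside the logarithm in the iteration count.

**Lemma 1.** On every $\sigma$-family, $K$ iterations of the greedy algorithm form a monotone algorithm of precision $\varepsilon$ and cost at most $9nK$.

*Proof.* Let $z_i=\ln x_i$. The partial derivatives of $\frac12\ln(A_k+\alpha_k)-\frac12\ln(B_k+\beta_k)$ with respect to the $z_i$ are non-negative. On the feasible box, their sum is

$$\frac12\left(\frac{A_k}{A_k+\alpha_k}+\frac{B_k}{B_k+\beta_k}\right)\le\sigma.$$

Truncation to an interval does not increase distances, and $\boldsymbol x^*$ is fixed by (1). So each iteration multiplies $\max_i|z_i-z_i^*|$ by at most $\sigma$. This maximum is initially at most $\ln2$. After $K$ iterations, the relative error is at most $2^{\sigma^K}-1\le\sigma^K\le\varepsilon$.

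An iteration uses one read for each $\alpha_k$ and at most two for each non-zero $\gamma_{ij}$. □

### 2.2. The family of a regular graph

Let $G=(V,E)$ be a $D$-regular graph. We use one variable for each $i\in V\cup E$, and we call a vertex and an edge *neighbors* if they are incident. The number $d_i$ of neighbors of $i$ is $D$ for a vertex and $2$ for an edge. For a vector $\boldsymbol y$, let $(P\boldsymbol y)_i$ be its average over the neighbors of $i$.

Choose

$$(p,q)=\begin{cases}(\sigma,0)&\text{if }\sigma\le1/2,\\(\sigma^2,\sigma^2)&\text{if }\sigma>1/2.\end{cases}$$

Put $(p_i,q_i)=(p,q)$ for $i\in V$ and $(p_i,q_i)=(q,p)$ for $i\in E$. The family has one member for each set $X\subseteq V$. With $\chi$ the indicator vector of $X$, this member minimizes

$$\sum_{e\in E}\sum_{v\in e}\left(p\frac{x_e}{x_v}+q\frac{x_v}{x_e}\right)+\sum_{i\in V\cup E}\left(\frac{\alpha_i}{x_i}+\beta_ix_i\right)\tag{2}$$

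subject to $1\le x_i\le2$, where

$$\alpha_i=d_i(1-p_i)(1+\chi_i),\qquad\beta_i=d_i(1-q_i).$$

Write $\boldsymbol x^{-1}$ for the vector of reciprocals. Then $A_i=d_ip_i(P\boldsymbol x)_i$ and $B_i=d_iq_i(P\boldsymbol x^{-1})_i$, so the convergence parameter is at most $\max_i\{p_i/(1+p_i)+q_i/2\}$. This is at most $p=\sigma$ in the first case, and at most $2p/(1+p)\le\sqrt p=\sigma$ in the second. There are at most $4|E|$ non-zero $\gamma_{ij}$. Hence we have a $\sigma$-family.

### 2.3. The optimal solutions

Let $\rho=(p+q)/2$ and $\tau=\rho^2/(2-\rho^2)$. Since $\sigma^2\le\rho\le\sigma$ and $\rho^4\le\tau\le\rho^2$, we have

$$\sigma^8\le\tau\le\sigma^2.\tag{3}$$

Let $W$ be the transition matrix of the simple random walk on $G$, and define

$$\mu_v(X)=(1-\tau)\sum_{t\ge0}\tau^t(W^t\chi)_v.$$

This is the probability that a walk from $v$ ends in $X$, when its length is $t$ with probability $(1-\tau)\tau^t$.

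**Lemma 2.** For all $X\subseteq V$ and $v\in V$, the optimal solution of (2) satisfies

$$\mu_v(X)/8\le x_v^*-1\le\mu_v(X)/2.$$

*Proof.* Write $\boldsymbol x=\boldsymbol x^*$ and

$$a_i=p_i(P\boldsymbol x)_i+(1-p_i)(1+\chi_i),\qquad b_i=q_i(P\boldsymbol x^{-1})_i+1-q_i.$$

Then $1\le a_i\le2$ and $1/2\le b_i\le1$. So the truncation in (1) has no effect, and $x_i=\sqrt{a_i/b_i}$.

Both $a_i$ and $b_i$ are weighted averages. The arithmetic-geometric mean inequality and the convexity of $t\mapsto1/t$ give

$$x_i\le\frac{a_i+1/b_i}2\le\rho(P\boldsymbol x)_i+1-\rho+\frac{1-p}2\chi_i,$$

$$\frac1{x_i}\le\frac{b_i+1/a_i}2\le\rho(P\boldsymbol x^{-1})_i+1-\rho-\frac{1-p}4\chi_i.$$

The matrix $(I-\rho P)^{-1}=\sum_t\rho^tP^t$ is non-negative. With $\boldsymbol h=\frac{1-p}2(I-\rho P)^{-1}\chi$, it follows that

$$h_i/2\le1-1/x_i\le x_i-1\le h_i.$$

Only even powers of $P$ contribute to $h_v$, and $P^2$ acts on $V$ as $(I+W)/2$. Therefore

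$$h_v=\frac{1-p}{2-\rho^2}\bigl((I-\tau W)^{-1}\chi\bigr)_v=\frac{1-p}{2(1-\rho^2)}\,\mu_v(X).$$

For both choices of $(p,q)$, the ratio $(1-p)/(1-\rho^2)$ lies in $[1/2,1]$. □

## 3. Lower bound for monotone algorithms

Section 3.1 uses monotonicity to assign places in $G$ to the values of an algorithm. Section 3.2 shows that a small number of reads can serve only few paths of $G$. Section 3.3 combines these facts.

Throughout this section, $0<\tau<1$, $0<\varepsilon\le10^{-3}$ and

$$R=\lceil\log(1/\varepsilon)/\log(1/\tau)\rceil.$$

We assume that $G$ is *admissible*, which means the following:

- $G$ is $D$-regular with $D\ge2^{16}$, and its girth exceeds $8R$.
- On each component of $G$, every eigenvalue of $W$ other than $1$ has absolute value at most $2/\sqrt D$.

We consider a monotone algorithm with one input for each $v\in V$. This input takes a high value if $v\in X$ and a low value otherwise, and any other inputs are constant. We assume that the algorithm has outputs $F_v$, $v\in V$, with

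$$\mu_v(X)/8-2\varepsilon\le F_v(X)-1\le\mu_v(X)/2+2\varepsilon\qquad\text{for all }X\subseteq V.\tag{4}$$

By lemma 2 and $x_v^*\le2$, every monotone algorithm of precision $\varepsilon$ for the family (2) is of this kind.

### 3.1. Placing the values

Every value $g$ is a nondecreasing function $g(X)$ of the set $X$. Let $N_v$ be the set of vertices within distance $R$ of $v$, and let $\bar N_v=V\setminus N_v$. We say that $g$ is *attached* to $v$ if

$$g(N_v)>g(\bar N_v).$$

A value may depend on all the inputs. Nevertheless, it can be attached in only one region of $G$. The argument is a case of the triangle property of monotone real circuits [11].

**Lemma 3.** If a value is attached to both $u$ and $v$, then the distance between $u$ and $v$ is at most $2R$.

*Proof.* Otherwise $N_u\subseteq\bar N_v$ and $N_v\subseteq\bar N_u$, and we obtain the contradiction

$$g(N_v)>g(\bar N_v)\ge g(N_u)>g(\bar N_u)\ge g(N_v).\qquad\square$$

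We say that $v$ *reaches* a vertex $j\in N_v$ if there is a chain of values from $F_v$ to the input of $j$, all attached to $v$, in which each value after the first is an operand of the preceding one. Let $Z_v$ be the set of vertices of $N_v$ that $v$ does not reach.

**Lemma 4.** For every $v$, the output $F_v$ is attached to $v$, and $\mu_v(Z_v)\le36\varepsilon$.

*Proof.* We have $\mu_v(\bar N_v)\le\tau^{R+1}\le\varepsilon$. So by (4),

$$F_v(\bar N_v)-1\le2.5\varepsilon<(1-\varepsilon)/8-2\varepsilon\le F_v(N_v)-1,$$

which proves the first claim.

Call a value $g$ *separating* if $g(Z_v)>g(\bar N_v)$. A separating value is attached to $v$, because $Z_v\subseteq N_v$. If it is not an input, then by monotonicity it has a separating operand. A separating input belongs to a vertex of $Z_v$.

Hence, if $F_v$ were separating, $v$ would reach a vertex of $Z_v$, which is impossible. So $F_v(Z_v)\le F_v(\bar N_v)$, and (4) gives $\mu_v(Z_v)/8-2\varepsilon\le2.5\varepsilon$. □

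For each value that is attached to some vertex, choose one such vertex as its *place*. For the input of $v$ and for the output $F_v$, choose $v$ itself.

Call a read *local* if its two values are attached to a common vertex $v$. By lemma 3, both places lie in the ball of radius $2R$ about $v$. This ball induces a tree, by the girth assumption. The tree path between the two places has length at most $4R$, so it is also the unique shortest path between them in $G$. We *draw* the read along this path. In particular, each local read belongs to exactly one component of $G$.

### 3.2. Groups of reads

Fix a component $G_0$ of $G$, with $m$ edges, and an integer $w\ge1$ such that

$$(D-1)^w\ge16R^2.\tag{5}$$

A walk is *non-backtracking* if it never traverses an edge and immediately returns along it. Deleting such pairs of steps until none remains turns any walk into a unique non-backtracking walk, its *reduction*. A *window* is a non-backtracking walk of $w+1$ edges in $G_0$. There are $2m(D-1)^w$ windows, and the *density* of a set of windows is its size divided by this number.

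**Lemma 5.** Let $H$ be a multigraph with at most $s$ edges. Suppose that its vertices are placed at vertices of $G_0$, and that each edge is drawn along a path of length at most $4R$ between the places of its ends. Then there is a set $\Omega$ of windows, of density at most $7s/m$, with the following property. For every walk in $H$, all windows occurring in the reduction of its drawing belong to $\Omega$.

Given sets of windows $\Omega_1,\dots,\Omega_T$, call a non-backtracking walk *covered* if its edges can be labeled by $1,\dots,T$ so that

- the labels are nondecreasing along the walk, and
- every window of the walk whose edges all have label $r$ belongs to $\Omega_r$.

**Lemma 6.** Let $T\ge1$, and let $\Omega_1,\dots,\Omega_T$ each have density at most $2^{-12}$. For every length $t\ge2T(w+2)$, at most half of the non-backtracking walks of length $t$ in $G_0$ are covered.

Lemmas 5 and 6 are proved in the appendix. The next lemma connects them with the algorithm.

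**Lemma 7.** Let $s=\lfloor m/2^{15}\rfloor$ and $T\ge1$. If at most $sT$ local reads belong to $G_0$, then there are sets $\Omega_1,\dots,\Omega_T$, each of density at most $2^{-12}$, with the following property. Whenever a vertex $v$ of $G_0$ reaches $j$, the shortest path from $v$ to $j$ is covered.

*Proof.* List the local reads of $G_0$ in the reverse of the order in which the algorithm performs them. Cut the list into $T$ consecutive groups of at most $s$ reads. Regard group $r$ as a multigraph on the values, and let $\Omega_r$ be the set given by lemma 5. Its density is at most $7/2^{15}<2^{-12}$.

Suppose that $v$ reaches $j$. The chain from $F_v$ to the input of $j$ uses only local reads, and it uses them in the order of the list. Its drawing lies in the tree of radius $2R$ about $v$. Let $y_r$ be the place of the value at which the chain arrives after using its reads from groups $1,\dots,r$. Thus $y_0=v$ and $y_T=j$.

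The part of the chain in group $r$ is drawn as a walk in the tree from $y_{r-1}$ to $y_r$. Its reduction is the tree path between these vertices. So all windows of that path belong to $\Omega_r$.

Now label each edge $e$ of the path from $v$ to $j$ by the least $r$ such that $e$ separates $y_r$ from $v$ in the tree. If an edge of this path separates $y_r$ from $v$, so does every earlier edge. Hence the labels are nondecreasing.

An edge with label $r$ has $y_{r-1}$ on the side of $v$ and $y_r$ on the other side. So the path from $y_{r-1}$ to $y_r$ traverses it away from $v$. A window whose edges all have label $r$ is therefore a window of that path, and it belongs to $\Omega_r$. □

### 3.3. The bound

**Theorem 1.** Let $0<\varepsilon\le10^{-3}$, let $G$ be admissible, and let $w$ satisfy (5) and $R\ge32(w+2)$. Then every monotone algorithm satisfying (4) has cost at least $2^{-24}|E|R/w$.

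*Proof.* Consider a component $G_0$ with $m$ edges, and put

$$s=\lfloor m/2^{15}\rfloor\ge\frac m{2^{16}},\qquad T=\left\lfloor\frac R{32(w+2)}\right\rfloor\ge\frac R{192w}.$$

Since $sT\ge2^{-24}mR/w$, it suffices to show that more than $sT$ local reads belong to $G_0$. Suppose not, and take the sets given by lemma 7.

Choose $v$ uniformly from $G_0$, choose $t$ with probability $(1-\tau)\tau^t$, and run the simple random walk from $v$ for $t$ steps. Let $j$ be its last vertex. By lemma 4,

$$\Pr[j\in Z_v]\le36\varepsilon.\tag{6}$$

We now bound this probability from below.

We have $\lceil R/8\rceil\le(R-1)/4$ and $\tau^R\le\varepsilon<\tau^{R-1}$. So the probability that $R/8\le t\le R$ is

$$\tau^{\lceil R/8\rceil}-\tau^{R+1}\ge\varepsilon^{1/4}-\varepsilon.$$

Fix such a $t$. Each step shortens the reduction of the walk by one edge with probability at most $1/D$, and otherwise lengthens it by one. By Markov's inequality, the final reduction has length at least $t/2$ with probability at least $1-4/D\ge1/2$. Note that $t/2\ge R/16\ge2T(w+2)$.

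Given its length, the reduction is uniformly distributed over the non-backtracking walks of that length. This follows from the uniform choice of $v$ and the symmetry of the $D$-regular tree. By lemma 6, a reduction of length at least $t/2$ is therefore uncovered with probability at least $1/2$.

As $t\le R$, the vertex $j$ lies in $N_v$, and the reduction is the shortest path from $v$ to $j$. If it is uncovered, then $j\in Z_v$ by lemma 7. Since $\varepsilon^{-3/4}>177$, we obtain

$$\Pr[j\in Z_v]\ge\frac{\varepsilon^{1/4}-\varepsilon}4>44\varepsilon,$$

which contradicts (6). □

## 4. Application to unary geometric programs and VLSI circuits

Section 4.1 chooses the graphs and proves the main theorem. Section 4.2 realizes the hard programs as circuits.

### 4.1. Unary geometric programs

Call two variables *coupled* if they occur in a common term.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $0<\sigma<1$, $0<\varepsilon\le10^{-3}$ and $K=\lceil\log(1/\varepsilon)/\log(1/\sigma)\rceil$.

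(a) For every $n\ge(2K)^{CK}$, there is a $\sigma$-family of size $n$ on which every monotone algorithm of precision $\varepsilon$ has cost at least $cnK$. Each variable is coupled to at most $CK$ others.

(b) For every $n\ge2^{CK}$, there is a $\sigma$-family of size $n$ on which every monotone algorithm of precision $\varepsilon$ has cost at least $cnK/\log_2(2K)$. Each variable is coupled to at most $C$ others.

*Proof.* If $K$ is at most a suitable absolute constant, take $\gamma_{ij}=0$, $\beta_i=1$ and $\alpha_i\in\{1,2\}$. No output can be constant, so the cost is at least $n$, and both claims hold for small $c$. We may therefore assume that $K$ is large. Take $\tau$ as in section 2.3. By (3), $(K-1)/8\le R\le K$.

We use the graphs of Lubotzky, Phillips and Sarnak [19]. Let $\ell<\ell'$ be primes congruent to $1$ modulo $4$ such that $\ell$ is a square modulo $\ell'$. They construct a connected $(\ell+1)$-regular graph with $\ell'(\ell'^2-1)/2$ vertices and girth at least $2\log_\ell\ell'$. All its adjacency eigenvalues other than $\ell+1$ have absolute value at most $2\sqrt\ell$.

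For (a), take a prime $\ell\equiv1\pmod4$ with $\max\{2^{16},4R\}\le\ell=O(R)$, and let $w=2$. Such a prime exists by the prime number theorem for progressions. For (b), take $\ell=65537$ and let $w=O(\log R)$ be the least integer satisfying (5) with $D=\ell+1$. In both cases (5) holds, and $R\ge32(w+2)$ because $K$ is large.

Linnik's theorem [16, chapter 18] states that the least prime congruent to $1$ modulo $M$ is at most $M^{O(1)}$. Let $\ell'$ be this prime for $M=4\ell^{4R}$. By quadratic reciprocity, $\ell$ is a square modulo $\ell'$. Since $\ell'>\ell^{4R}$, the resulting graph $G_0$ has girth greater than $8R$, and so it is admissible. Its total number of vertices and edges is $n_0=\ell^{O(R)}$, which is at most $n$ if $C$ is large enough.

Let $G$ consist of $\lfloor n/n_0\rfloor$ disjoint copies of $G_0$, so that $|E|\ge n/4$. Take the family (2), and add uncoupled variables with $\alpha_i=\beta_i=1$ to bring its size to $n$. By lemma 2 and theorem 1, the cost is at least $2^{-26}nR/w$. Each variable is coupled to at most $\ell+1$ others. Both claims follow. □

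Part (a) matches lemma 1 within an absolute constant factor. Some lower limit on $n$ is necessary, because an algorithm in which every output reads every input can be exact at cost $n^2$.

Theorem 1 also applies to the symmetric, diagonally dominant linear system

$$(I-\tau W)\boldsymbol y=(1-\tau)\chi,$$

whose solution is $y_v=\mu_v(X)$. If $\tilde y_v$ is within $\varepsilon$ of $y_v$, then $1+\tilde y_v/2$ satisfies (4). So on the graphs used for (a), the cost $O(|E|R)$ of Jacobi iteration is optimal among monotone algorithms, even though the matrix is known in advance.

### 4.2. VLSI circuits

In the gate model of [5], a gate of size $x_i$ has output resistance $\widehat r_i/x_i$ and capacitance $\widehat c_ix_i+f_i$ at each input pin. Its Elmore delay is its resistance times the capacitance it drives.

**Theorem 3.** For $\sigma\le1/2$, each family in theorem 2 can be taken to consist of gate sizing problems for a single combinational circuit. The circuit has $n$ gates, at most two levels and fan-in at most $2$. Its fan-out is at most $CK$ in (a) and at most $C$ in (b). The objective is the sum of the gate delays plus a weighted area, and the members of the family differ only in their load capacitances.

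*Proof.* For each $v\in V$, take an inverter driven by its own primary input. For each edge $e=\{u,v\}$, take a two-input gate driven by the inverters $u$ and $v$. Give every gate $i$ the parameters $\widehat r_i=1$, $\widehat c_i=\sigma$ and $f_i=0$, the area weight $\beta_i$, and an output load $\alpha_i$.

The delay of inverter $v$ is $(\alpha_v+\sigma\sum_{e\ni v}x_e)/x_v$, and the delay of gate $e$ is $\alpha_e/x_e$. Adding the weighted area gives (2) with $p=\sigma$ and $q=0$. Each uncoupled variable is realized by a separate inverter. □

For any fixed $\sigma$, theorem 3 can be applied with $\min\{\sigma,1/2\}$. Hence the bound $O(n\log(1/\varepsilon))$ of [5, theorem 3] is the best possible for monotone algorithms once $n$ is large in terms of $\varepsilon$. The analysis in [5] assumes that each component drives a bounded number of others. This can be arranged by routing each net as a binary tree of wire segments with zero resistance and capacitance, which adds $O(n)$ components and leaves the objective unchanged.

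Part (b) needs no such segments. Fix $\sigma\le1/2$, and take $K=\Theta(\log n)$ small enough that $2^{CK}\le n$ and $\sigma^K\ge1/n$. Part (b), with $\varepsilon=\sigma^K$, then gives circuits of bounded fan-in and fan-out on which every monotone algorithm of precision $1/n$ has cost $\Omega(n\log n/\log\log n)$.

## 5. Conclusion

For $\varepsilon\le10^{-3}$ and $n\ge(2K)^{CK}$, the worst-case cost of solving a $\sigma$-family of unary geometric programs by a monotone straight-line algorithm is

$$\Theta\left(n\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\sigma)}\right\rceil\right),$$

and the greedy algorithm of Chu and Wong attains it. In this range, a deterministic method can do asymptotically better only by using non-monotone steps or by branching on the data. The result is asymptotic, and we have not tried to optimize the constants.

Three questions remain. We do not know whether the factor $\log_2(2K)$ in theorem 2(b) can be removed. For combinational circuits, the dependence on $\sigma$ is settled only for $\sigma\le1/2$, because our programs for larger $\sigma$ contain both $x_e/x_v$ and $x_v/x_e$. Finally, the cost is not determined when $K$ is much larger than $\log n$.

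## Appendix: Proofs of lemmas 5 and 6

*Proof of lemma 5.* For each edge of $H$ whose drawing has length zero, identify its ends and delete it. Call the remaining vertices *marked*, and let their number be $\nu$. Subdivide each remaining edge according to its drawing. We obtain a graph with at most $4Rs$ edges that is mapped to $G_0$, vertices to vertices and edges to edges. Its number of edges minus its number of vertices is at most $s-\nu$.

Now fold this graph as in [23]. As long as two distinct edges at a common vertex have the same image in $G_0$, identify them and identify their other ends. A fold removes one edge and at most one vertex. So the process ends with a graph $H'$ whose degrees $d(y)$ satisfy

$$\sum_y\bigl(d(y)-2\bigr)\le2(s-\nu).$$

The edges at any vertex of $H'$ have distinct images, and hence $d(y)\le D$.

The two edges at a subdivision vertex have distinct images, so they are never identified with each other. Thus a vertex of $H'$ of degree less than $2$ comes from a marked vertex, and there are at most $\nu$ such vertices. Call $y$ a *branch vertex* if $d(y)\ge3$. It follows that

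$$\sum_{y\text{ branch}}\bigl(d(y)-2\bigr)\le2s.\tag{7}$$

Let $\Omega$ be the set of windows that are images of non-backtracking walks in $H'$. A walk in $H$ gives a walk in $H'$ whose image is its drawing. Reduce this walk in $H'$. The image of the result is non-backtracking, because the edges at each vertex have distinct images. It is therefore the reduction of the drawing. So $\Omega$ has the required property, and it remains to bound its density.

A *turn* is a non-backtracking walk of two edges. Call a turn of $G_0$ *busy* if it is the image of a turn whose middle vertex is a branch vertex. For $3\le d\le D$, we have $d(d-1)\le3(d-2)(D-1)$. By (7), at most $6s(D-1)$ of the $2m(D-1)$ turns of $G_0$ are busy. Each window contains $w$ turns, and we consider two cases.

*Case 1: at least $w/2$ turns of the window are busy.* Each turn of a uniformly random window is uniformly distributed. So the expected number of busy turns is at most $3ws/m$. By Markov's inequality, these windows have density at most $6s/m$.

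*Case 2: fewer than $w/2$ turns of the window are busy.* If the window is in $\Omega$, it is the image of a non-backtracking walk in $H'$ that passes through branch vertices fewer than $w/2$ times. At every other interior vertex, the next edge is forced. There are at most $8Rs$ choices for the first directed edge, and hence at most $8Rs(D-1)^{w/2}$ such walks. By (5), these windows have density at most

$$\frac{8Rs(D-1)^{w/2}}{2m(D-1)^w}\le\frac sm.$$

Altogether, $\Omega$ has density at most $7s/m$. □

*Proof of lemma 6.* We work with functions on the directed edges of $G_0$, under the inner product of the uniform probability measure. Let $Q$ be the transition matrix of the non-backtracking walk. It is doubly stochastic, so $\|Q\|\le1$. Let $J$ be the projection onto the constant functions.

We first bound $\|Q^2-J\|$. Let $\Pi$ be the permutation matrix that reverses each edge. Then

$$Q_0=\frac{D-1}DQ+\frac1D\Pi$$

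is the transition matrix of the simple random walk on directed edges, and $\|Q-Q_0\|\le2/D$. If $\bar f(v)$ denotes the average of $f$ over the edges leaving $v$, then $(Q_0^2f)(u,v)=(W\bar f)(v)$. Admissibility gives $\|Q_0^2-J\|\le2/\sqrt D$. Hence

$$\|Q^2-J\|\le\frac2{\sqrt D}+\frac4D\le\frac1{64}.$$

Let $M_r(e,e')$ be the probability that $w$ non-backtracking steps from $e$ end at $e'$ and trace a window of $\Omega_r$. Then $0\le M_r\le Q^w$ entrywise, so $\|M_r\|\le1$. The entries of $M_r\mathbf 1$ lie in $[0,1]$, and their mean is the density of $\Omega_r$. Thus $\|M_rJ\|=\|M_r\mathbf 1\|\le2^{-6}$, and

$$\|M_rQ^2\|\le\|M_rJ\|+\|M_r\|\,\|Q^2-J\|\le\frac1{32}.\tag{8}$$

Divide the first $2T(w+2)$ edges of a walk into $2T$ blocks of $w+2$ edges. The first $w+1$ edges of each block form its window. In a covered walk, the label changes at most $T-1$ times. So there are $T$ blocks and labels $r_1\le\dots\le r_T$ such that the window of the $i$th of these blocks lies in $\Omega_{r_i}$. The number of ways to choose the blocks and the labels is at most

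$$\binom{2T}T\binom{2T-1}T\le16^T.$$

Fix one choice. The probability that a uniformly random non-backtracking walk meets its $T$ conditions is $\langle\mathbf 1,S_1\cdots S_{2T}\mathbf 1\rangle$. Here $S_b=M_{r_i}Q^2$ if block $b$ is the $i$th chosen block, and $S_b=Q^{w+2}$ if it is not chosen. By (8), this probability is at most $32^{-T}$. So the walk is covered with probability at most $16^T32^{-T}\le1/2$. □
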